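# Existence of Solutions Implies Consistency of Monte Carlo Estimators in Stochastic and PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency proofs for the sample average approximation (SAA) of nonconvex stochastic programs rely on some form of compactness. We show that existence of solutions can take its place. Consider a nonnegative, integrable Carathéodory integrand on a separable metric space. If the stochastic program has a solution for every distribution near the true one, then the SAA optimal values converge almost surely to the true value. No compactness, convexity, coercivity or integrable envelope is needed, and the result covers risk-averse objectives and dependent samples. We also treat SAA solutions and risk constraints. The existence hypothesis cannot be omitted. We give a Tikhonov-regularized tracking problem for a semilinear wave equation whose solution is unique and has quadratic growth, but whose SAA optimal values and solutions are inconsistent.

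**AMS subject classifications.** 90C15, 65C05, 90C48, 49J45, 35R60, 46B10

## 1 Introduction

The SAA method replaces the distribution $P$ of the random inputs of an optimization problem by an empirical distribution. The first question about it is whether the resulting optimal values and solutions converge to the true ones. Since Wald [20], the standard proof has confined the decisions to a compact set and extracted a finite subcover [2, 9, 16].

For problems governed by partial differential equations (PDEs), feasible sets and level sets are usually not compact. Milz [11] proves consistency for risk-neutral nonlinear problems under two main hypotheses. The true problem and its SAA problems must have solutions, and the gradient of the integrand must factor through a compact operator. Together with a Tikhonov term, the second hypothesis produces a deterministic compact set that eventually contains the SAA solutions. This leaves open whether such structure is needed, and whether the SAA can fail for a well-behaved control problem that lacks it.

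We show that a stronger form of the first hypothesis makes the second unnecessary. In the risk-neutral case, our main result implies the following statement.

> Let $U$ be a separable metric space. Let $f\ge0$ be continuous in $u\in U$, and Borel and $P$-integrable in $\xi$. Suppose that $\min_{u\in U}\int f(u,\xi)\,dQ(\xi)$ has a solution for every distribution $Q$ with finite optimal value. Then the SAA optimal values converge almost surely to the true optimal value.

Thus an existence theorem valid for arbitrary distributions is also a consistency theorem, however it was proved. Existence is needed only for distributions near $P$.

The underlying result, Theorem 3.4, is deterministic: up to any tolerance, the probabilities of finitely many events control the optimal value from below. It therefore applies to Markov chain Monte Carlo and importance sampling as well as to independent samples. It allows nonconvex risk functionals, arbitrary regularizers and unbounded feasible sets. We deduce a necessary and sufficient condition for the consistency of approximate SAA solutions, and a consistency result for risk constraints. These address three of the four limitations listed in [11]: the Tikhonov term, risk aversion and sampled constraints.

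Two problems for wave equations with random speed illustrate the result. Neither has a compact control-to-state map. For distributed controls, solutions exist for all distributions near $P$, and the SAA is consistent. For controls in the initial condition, the SAA can be inconsistent even with a quadratic tracking cost.

The analysis in [11] has been extended to risk-averse problems [12], problems without a Tikhonov term [14] and conic constraints [6]. Rates and limit laws are given in [1, 13]. These works all use compact operators or compact sets of controls. A second route to consistency is a uniform law of large numbers, and such laws are characterized in [18, 19]. A solvable problem need not obey one, since adjoining a decision of zero cost makes any problem solvable. Abstract examples of failing SAA solutions in Hilbert space appear in [15]. To our knowledge, consistency has not previously been derived from existence of solutions.

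Our proof adapts two known ideas. Lemma 3.5 extends the construction of Boolean independent sequences from weakly dense families, due to van Handel [19, Sects. 2 and 3.2] after Bourgain, Fremlin and Talagrand [4]. Our version keeps track of the distribution of the costs. Lemma 3.7 is a nonlinear, unbounded relative of Simons' inequality [17] and James' theorem [7]. Variants of James' theorem derive weak compactness from attainment of extrema [5, 8]. Here only probability measures serve as perturbations, and no compactness follows.

### Outline

Section 2 fixes notation. Section 3 contains the stability theorem and its consequences for the SAA. Section 4 treats PDE-constrained problems, and Section 5 discusses limitations. Appendix A shows that several hypotheses cannot be weakened.

## 2 Notation and Preliminaries

Throughout, $P$ is a Borel probability measure on a complete, separable metric space $\Xi$. Partitions of $\Xi$ consist of Borel sets, called cells. For a finite partition $\mathcal A$ and $\delta>0$, let $\mathcal N(\mathcal A,\delta)$ be the set of Borel probability measures $Q$ with
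$$|Q(A)-P(A)|\le\delta\quad\text{for all }A\in\mathcal A .$$
Let $\mathcal M$ be the set of countable convex combinations of $P$ and Dirac measures. A mapping of $(u,\xi)$ is Carathéodory if it is continuous in $u$ and Borel in $\xi$. We write "w.p. 1" for "outside a set of probability zero."

A *sampling scheme* for $P$ is a sequence of random probability measures $P_N$ such that, for each $P$-integrable Borel function $h$, we have $\int h\,dP_N\to\int h\,dP$ w.p. 1. Examples are the empirical measures of independent samples, of stationary ergodic sequences and of positive Harris recurrent Markov chains with invariant law $P$. Self-normalized importance sampling is another.

Let $\mathcal P_1$ be the set of probability measures $\mu$ on $[0,\infty)^d$ with $m(\mu)=\int\sum_j z_j\,d\mu(z)<\infty$. We use the one-sided distance
$$\Delta(\mu,\nu)=\sum_{j=1}^d\int_0^\infty\big(\mu(z_j>s)-\nu(z_j>s)\big)_+\,ds .$$
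On $\mathcal P_1$ it has the following elementary properties. The last follows from dominated convergence.

- **(D1)** $\Delta(\mu,\nu)$ is a positively homogeneous, countably subadditive function of $\mu-\nu$.
- **(D2)** $\Delta(\mu,\nu)-\Delta(\nu,\mu)=m(\mu)-m(\nu)$.
- **(D3)** If random vectors $X$, $Y$ have laws $\mu$, $\nu$, then $\Delta(\mu,\nu)\le\sum_j\mathbb E(X_j-Y_j)_+$.
- **(D4)** If $\mu\le(1+\theta)\nu$, then $\Delta(\mu,\nu)\le\theta\,m(\nu)$.
- **(D5)** If $\liminf_k\nu_k(z_j>s)\ge\mu(z_j>s)$ for all $j$ and $s$, then $\Delta(\mu,\nu_k)\to0$.

## 3 Solvable stochastic optimization problems

Let $f:U\times\Xi\to[0,\infty)^d$, and let $Q^u$ denote the law of $f(u,\cdot)$ under $Q$. We consider
$$\vartheta(Q)=\inf_{u\in U}F_Q(u),\qquad F_Q(u)=\rho(Q^u)+\psi(u),\tag{3.1}$$
where $\rho(Q^u)=\infty$ if $Q^u\notin\mathcal P_1$. The true problem has $Q=P$, and the SAA problem has $Q=P_N$.

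**Assumption 3.1.**

(a) The feasible set $U$ is a nonempty, separable metric space, and $\psi:U\to[0,\infty)$ is an arbitrary function.

(b) The mapping $f$ is Carathéodory, and $f(u,\cdot)$ is $P$-integrable for each $u\in U$.

(c) For some $L\ge1$, the functional $\rho:\mathcal P_1\to[0,\infty)$ satisfies
$$\rho(\mu)-\rho(\nu)\le L\Delta(\mu,\nu)\quad\text{and}\quad m(\mu)\le L\rho(\mu)\qquad\text{for all }\mu,\nu\in\mathcal P_1 .$$

For $d=1$, part (c) holds for every monotone, law-invariant, Lipschitz functional on $L^1$ that dominates the expectation, because the quantile coupling gives equality in (D3). This includes the expectation, the conditional value-at-risk and the mean-upper-semideviation of order one. By (D4),
$$\mu\le(1+\theta)\nu\quad\text{implies}\quad\rho(\mu)\le(1+L^2\theta)\rho(\nu).\tag{3.2}$$

**Assumption 3.2.** There are a finite partition $\mathcal A_0$ and $\eta>0$ such that (3.1) has a solution for each $Q\in\mathcal M\cap\mathcal N(\mathcal A_0,\eta)$ with $\vartheta(Q)<\vartheta(P)$.

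We first record the law of large numbers for a fixed decision.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $(Q_N)$ be a sampling scheme for a probability measure $Q$, and let $F_Q(u)<\infty$. Then $F_{Q_N}(u)\to F_Q(u)$ w.p. 1.*

*Proof.* W.p. 1, we have $m(Q_N^u)\to m(Q^u)$ and $Q_N^u(z_j>s)\to Q^u(z_j>s)$ for all $j$ and all rational $s$. Tail functions are monotone and right-continuous, so (D5) gives $\Delta(Q^u,Q_N^u)\to0$. Then (D2) gives $\Delta(Q_N^u,Q^u)\to0$, and Assumption 3.1(c) applies. ∎

### 3.1 Stability on finite partitions

**Theorem 3.4.** *If Assumptions 3.1 and 3.2 hold, then for each $\varepsilon>0$ there are a finite partition $\mathcal A$ and $\delta>0$ such that*
$$\vartheta(Q)\ge\vartheta(P)-\varepsilon\qquad\text{for all }Q\in\mathcal N(\mathcal A,\delta).$$

We argue by contradiction. If the conclusion fails, Lemmas 3.5 and 3.6 give discrete approximations of $P$ all of whose convex combinations have small optimal value. From these, Lemma 3.7 builds a problem without a solution.

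In this subsection we may assume $\psi=0$. Indeed, append $\psi(u)$ to $f$ as a further component, add the mean of that component to $\rho$, and add $|\psi(u)-\psi(v)|$ to the metric. The space $U$ remains separable, as it is now a subspace of $U\times\mathbb R$.

Likewise, since $L^1(P)$ is separable, there is a countable set $U_0\subset U$ that is dense for the metric $\operatorname{dist}(u,v)+\int|f(u,\cdot)-f(v,\cdot)|\,dP$. By (D3),
$$\vartheta(Q)=\inf_{u\in U_0}F_Q(u)\quad\text{if $Q$ is a finite convex combination of $P$ and Dirac measures.}\tag{3.3}$$

The negation of the conclusion of Theorem 3.4 reads
$$\text{for some }c_0<\vartheta(P),\text{ every }\mathcal N(\mathcal A,\delta)\text{ contains a measure $Q$ with }\vartheta(Q)<c_0.\tag{3.4}$$
Given (3.4), fix $\epsilon>0$ so small that
$$c_1=(1+L^2\epsilon)(c_0+Ld\epsilon)\quad\text{and}\quad c=(1+L^2\epsilon)c_1$$
satisfy $c<\vartheta(P)$. Let $Z=\{0,\epsilon,2\epsilon,\dots\}^d$, and obtain $g(u,\xi)\in Z$ by rounding up each component of $f(u,\xi)$. Put $\Xi(u,z)=\{\xi:g(u,\xi)=z\}$.

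**Lemma 3.5.** *Let Assumption 3.1 and (3.4) hold. Then there are Borel functions $\kappa_z:\Xi\to[0,1]$, $z\in Z$, with $\sum_z\kappa_z=1$ $P$-almost everywhere and the following properties.*

(a) *The measure $\pi=\sum_z(\int\kappa_z\,dP)\,\delta_z$ belongs to $\mathcal P_1$, and $\rho(\pi)\le c_1$.*

(b) *Let $B_i\subset\Xi$ be Borel sets and $z_i\in Z$, $i\in\mathbb N$, with $\int_{B_i}\kappa_{z_i}\,dP>0$. Then there are $x_i\in B_i$ and $u_n\in U$ such that $g(u_n,x_i)=z_i$ whenever $i\le n$.*

*Proof. Step 1: a fixed partition.* Let $\mathcal A$ be a finite partition. Let $E_0$ be the union of all $P$-null sets of the form $A\cap\Xi(u,z)$ with $A\in\mathcal A$, $u\in U_0$ and $z\in Z$. This union is countable, so $P(E_0)=0$.

Apply (3.4), with small $\delta$, to the partition formed by $E_0$ and the sets $A\setminus E_0$. We obtain $Q$ and $u$ with
$$F_Q(u)<c_0,\qquad P(A)<(1+\epsilon)\,Q(A\setminus E_0)\quad\text{for all }A\in\mathcal A\text{ with }P(A)>0 .$$
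By Lemma 3.3, these strict inequalities persist when $Q$ is replaced by a suitable empirical measure of $Q$. So we may take $Q$ finitely supported, and then $u=u^{\mathcal A}\in U_0$ by (3.3).

On each cell $A$ with $P(A)>0$, let $\kappa_z^{\mathcal A}$ be the constant $Q(\Xi(u^{\mathcal A},z)\mid A\setminus E_0)$. For such cells, the definition of $E_0$ shows that
$$\kappa_z^{\mathcal A}>0\text{ on }A\quad\text{implies}\quad P(A\cap\Xi(u^{\mathcal A},z))>0.\tag{3.5}$$
Let $\nu$ be the law of $g(u^{\mathcal A},\cdot)$ under $Q$. Then $\rho(\nu)\le c_0+Ld\epsilon$ by (D3). The probability measure $\pi^{\mathcal A}=\sum_z(\int\kappa^{\mathcal A}_z\,dP)\delta_z$ is at most $(1+\epsilon)\nu$. Hence (3.2) gives $\rho(\pi^{\mathcal A})\le c_1$.

*Step 2: passage to the limit.* Direct the finite partitions by refinement. The net $(\kappa_z^{\mathcal A})_{z\in Z}$ lies in a product of weakly compact subsets of $L^2(P)$. Along a subnet, it converges to some $(\kappa_z)$ with $\kappa_z\ge0$ and $\sum_z\kappa_z\le1$. In particular, $\pi^{\mathcal A}(\{z\})\to\pi(\{z\})$ for each $z$.

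We have $m(\pi^{\mathcal A})\le Lc_1$, and bounded subsets of $Z$ are finite. Therefore $\pi\in\mathcal P_1$, $\sum_z\kappa_z=1$ almost everywhere, and $\pi^{\mathcal A}\to\pi$ in total variation. Assertion (a) follows from
$$\Delta(\pi,\pi^{\mathcal A})\le\sum_j\int_0^\infty\min\{\|\pi-\pi^{\mathcal A}\|_{\mathrm{TV}},\,\pi(z_j>s)\}\,ds\to0 .$$

*Step 3: finitely many sets.* Let $C_1,\dots,C_n$ be Borel sets with $\int_{C_i}\kappa_{z_i}\,dP>0$. Far enough along the subnet, each $C_i$ is a union of cells of $\mathcal A$, and $\int_{C_i}\kappa^{\mathcal A}_{z_i}\,dP>0$. By (3.5), the decision $u=u^{\mathcal A}$ satisfies
$$P(C_i\cap\Xi(u,z_i))>0\quad\text{for }i=1,\dots,n .$$

*Step 4: infinitely many sets.* Put $C_i^{i-1}=B_i\cap\{\kappa_{z_i}>0\}$. At stage $n$ we have sets $C_i^{n-1}\subset\{\kappa_{z_i}>0\}$, $i\le n$, of positive probability. Step 3 and inner regularity give $u_n$ and compact sets
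$$C_i^n\subset C_i^{n-1}\cap\Xi(u_n,z_i),\qquad P(C_i^n)>0,\qquad i\le n .$$
Any points $x_i\in\bigcap_{n\ge i}C_i^n$ satisfy (b). ∎

**Lemma 3.6.** *Let Assumption 3.1 and (3.4) hold. For each finite partition $\mathcal A_0$ and $\eta>0$, there are finitely supported measures $Q_k\in\mathcal N(\mathcal A_0,\eta)$, $k\in\mathbb N$, such that*

(a) *$\Delta(P^u,Q_k^u)\to0$ for each $u\in U$;*

(b) *$\Delta(Q_k^w,P^w)\to0$ for each $w\in U_0$;*

(c) *$\vartheta(Q)\le c$ for each finite convex combination $Q$ of the $Q_k$.*

*Proof.* For $O$ in a countable base of $U$, $j\le d$ and rational $t$, put
$$E(O,j,t)=\{\xi: f_j(w,\xi)>t\text{ for all }w\in O\cap U_0\}.$$
Continuity of $f(\cdot,\xi)$ and density of $U_0$ give
$$\{f_j(u,\cdot)>s\}=\bigcup_{O\ni u,\ t>s}E(O,j,t)\qquad\text{for all }u\in U,\ s\ge0.\tag{3.6}$$
Enumerate these sets and the elements of $U_0$. Choose countable partitions $\mathcal A_k$ refining $\mathcal A_0$ with two properties. Each of the first $k$ sets $E(O,j,t)$ is a union of cells. For each of the first $k$ elements $w$ of $U_0$, the function $\sum_jf_j(w,\cdot)$ oscillates by at most $1/k$ on each cell.

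Enumerate all triples $(k,A,z)$ with $A\in\mathcal A_k$ and $\int_A\kappa_z\,dP>0$. A single application of Lemma 3.5(b) to the corresponding pairs $(A,z)$ gives decisions $u_n$ and points $x_{k,A,z}\in A$. The probability measure
$$\tilde Q_k=\sum_{A,z}\Big(\int_A\kappa_z\,dP\Big)\,\delta_{x_{k,A,z}}$$
agrees with $P$ on unions of cells of $\mathcal A_k$.

Let $\theta_k=\min\{\epsilon,\eta,1/k\}$. Obtain $Q_k$ by keeping finitely many terms of this sum, of total weight at least $1/(1+\theta_k)$, and normalizing. Then $Q_k\le(1+\theta_k)\tilde Q_k$, and the two measures differ by at most $\theta_k$ on each Borel set. In particular, $Q_k\in\mathcal N(\mathcal A_0,\eta)$.

(a) We have $Q_k(E)\to P(E)$ for each finite union $E$ of sets $E(O,j,t)$. By (3.6), the hypothesis of (D5) holds.

(b) For large $k$, $m(Q_k^w)\le(1+\theta_k)(m(P^w)+1/k)$. Combine this with (a) and (D2).

(c) The measure $Q$ involves finitely many triples. For large $n$, all of them satisfy $g(u_n,x_{k,A,z})=z$. The law of $g(u_n,\cdot)$ under $Q$ is then at most $(1+\epsilon)\pi$. Since $f\le g$, (D3) and (3.2) give $F_Q(u_n)\le(1+L^2\epsilon)\rho(\pi)\le c$. ∎

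**Lemma 3.7.** *Let Assumption 3.1 hold. Let $Q_k$ be finitely supported probability measures with properties (a)–(c) of Lemma 3.6, where $c<\vartheta(P)$. Then some countable convex combination $R$ of $P,Q_1,Q_2,\dots$ satisfies $\vartheta(R)<\vartheta(P)$, and $F_R$ has no minimizer.*

*Proof.* Choose $\gamma>0$ and $b$ with $c+\gamma<b<\vartheta(P)$. Choose a strictly decreasing sequence $b_j\to b$ with $b_0=\vartheta(P)$. We construct indices $k_1<k_2<\cdots$ and weights $\lambda_i>0$ such that
$$R_j=P+\sum_{i\le j}\lambda_i(Q_{k_i}-P)\quad\text{and}\quad\sigma_j=\sum_{i\le j}\lambda_i$$
satisfy
$$\sigma_j<1\quad\text{and}\quad\vartheta(R_j)+\gamma\sigma_j=b_j.\tag{3.7}$$

*Step 1: the induction.* Condition (3.7) holds for $j=0$. Given $R_j$, use (3.3) to choose $w_j\in U_0$ with $F_{R_j}(w_j)\le\vartheta(R_j)+2^{-j}$. By (b), choose the next index $k_{j+1}$ so that
$$\Delta(Q_{k_{j+1}}^{w_i},P^{w_i})\le2^{-j}\qquad\text{for all }i\le j.\tag{3.8}$$
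Put $r=1-\sigma_j$, and for $s\in[0,r]$ define
$$R(s)=R_j+s(Q_{k_{j+1}}-P),\qquad h(s)=\vartheta(R(s))+\gamma(\sigma_j+s).$$
Then $h(0)=b_j$. Since $R(r)$ is a finite convex combination of the $Q_k$, property (c) gives $h(r)\le c+\gamma<b_{j+1}$.

By (D1), each function $s\mapsto F_{R(s)}(u)$ is continuous. Hence $h$ is upper semicontinuous. For $s_0<s<r$, we have $R(s_0)\le\frac{r-s_0}{r-s}R(s)$, so (3.2) yields
$$h(s_0)\le\liminf_{s\downarrow s_0}h(s).\tag{3.9}$$
The set $\{h<b_{j+1}\}$ is open in $[0,r]$, and it contains $r$ but not $0$. Its infimum $\lambda_{j+1}$ is therefore less than $r$ and does not belong to it. By (3.9), $h(\lambda_{j+1})=b_{j+1}$. Thus $\lambda_{j+1}>0$, and (3.7) holds for $j+1$.

*Step 2: the limit problem.* Let $\sigma=\sum_i\lambda_i\le1$ and $R=(1-\sigma)P+\sum_i\lambda_iQ_{k_i}$. By (b) and (D2), $f(w_j,\cdot)$ is $R$-integrable. From (D1) and (3.8),
$$\vartheta(R)\le F_{R_j}(w_j)+L\sum_{i>j}\lambda_i\Delta(Q_{k_i}^{w_j},P^{w_j})\le\vartheta(R_j)+(1+L)2^{-j}.$$
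Letting $j\to\infty$, we obtain $\vartheta(R)+\gamma\sigma\le b$. In particular, $\vartheta(R)<\vartheta(P)$.

*Step 3: nonattainment.* Suppose that $u$ minimizes $F_R$. By (a), there is $j$ with $L\Delta(P^u,Q_{k_i}^u)\le\gamma$ for all $i>j$. Then (D1) gives
$$\vartheta(R_j)\le F_{R_j}(u)\le F_R(u)+L\sum_{i>j}\lambda_i\Delta(P^u,Q_{k_i}^u)\le\vartheta(R)+\gamma(\sigma-\sigma_j).$$
Hence $b_j\le\vartheta(R)+\gamma\sigma\le b$, which contradicts $b_j>b$. ∎

*Proof of Theorem 3.4.* If the conclusion fails, then (3.4) holds. Apply Lemma 3.6 with $\mathcal A_0$ and $\eta$ from Assumption 3.2. The measure $R$ given by Lemma 3.7 belongs to $\mathcal M\cap\mathcal N(\mathcal A_0,\eta)$ and violates that assumption. ∎

In the risk-neutral case, Theorem 3.4 supplies the finite cover that Wald's argument obtains from compactness. Replace $f(u,\cdot)$ by its infimum on each cell of $\mathcal A$. Taking $Q=\sum_AP(A)\delta_{x_A}$ with arbitrary $x_A\in A$ shows that this step function has expectation at least $\vartheta(P)-\varepsilon$. Truncate it at $\vartheta(P)/\min_{P(A)>0}P(A)$, and round down to multiples of $\varepsilon$. This leaves finitely many functions, each with expectation at least $\vartheta(P)-2\varepsilon$, such that every $f(u,\cdot)$ dominates one of them.

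### 3.2 Convergence of SAA optimal values and solutions

From now on, $(P_N)$ is a sampling scheme for $P$.

**Theorem 3.8.** *If Assumptions 3.1 and 3.2 hold, then $\vartheta(P_N)\to\vartheta(P)$ w.p. 1. For empirical measures of independent samples and each $\varepsilon>0$, there are $C,\beta>0$ such that*
$$\operatorname{Prob}\big(\vartheta(P_N)<\vartheta(P)-\varepsilon\big)\le Ce^{-\beta N}\qquad\text{for all }N .$$

*Proof.* Lemma 3.3, applied to the members of a minimizing sequence of $F_P$, gives $\limsup_N\vartheta(P_N)\le\vartheta(P)$ w.p. 1. Take $\mathcal A$ and $\delta$ from Theorem 3.4. W.p. 1, $P_N\in\mathcal N(\mathcal A,\delta)$ for large $N$, and so $\liminf_N\vartheta(P_N)\ge\vartheta(P)-\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. For independent samples, Hoeffding's inequality bounds the probability of $P_N\notin\mathcal N(\mathcal A,\delta)$ by $2|\mathcal A|e^{-2N\delta^2}$. ∎

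We call $(u_N)$ a sequence of *approximate SAA solutions* if $F_{P_N}(u_N)-\vartheta(P_N)\to0$. We measure its error by a function $\varphi$, such as the squared distance to the true solution set.

**Theorem 3.9.** *Let Assumption 3.1 hold, and let $\varphi:U\to[0,\infty)$ satisfy $\varphi\le C(1+\psi)$ for some $C$. Suppose that, for all sufficiently small $t\ge0$, Assumption 3.2 holds with $\psi-t\varphi+tC$ in place of $\psi$. Then the following are equivalent.*

(a) *Every minimizing sequence $(v_k)$ of $F_P$ satisfies $\varphi(v_k)\to0$.*

(b) *W.p. 1, every sequence of approximate SAA solutions satisfies $\varphi(u_N)\to0$.*

*Proof.* Put $\vartheta_t(Q)=\inf_U(F_Q-t\varphi)$. For small $t$ the modified regularizer is nonnegative, so Theorem 3.8 applies to $\vartheta_t$. We let $t$ range over a sequence decreasing to zero.

Assume (a). Choose $v_t$ with $F_P(v_t)-t\varphi(v_t)\le\vartheta_t(P)+t^2$. Then $(1-tC)F_P(v_t)\le\vartheta(P)+tC+t^2$. Hence $(v_t)$ is a minimizing sequence, and $\varphi(v_t)\to0$. We have $t\varphi(u_N)\le F_{P_N}(u_N)-\vartheta_t(P_N)$. Therefore, w.p. 1, all sequences of approximate SAA solutions satisfy
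$$\limsup_N\varphi(u_N)\le\frac{\vartheta(P)-\vartheta_t(P)}{t}\le\varphi(v_t)+t .$$
Letting $t\downarrow0$ proves (b).

If (a) fails, some minimizing sequence has $\inf_k\varphi(v_k)>0$. Let $u_N$ minimize $F_{P_N}$ over $\{v_1,\dots,v_N\}$. By Lemma 3.3 and Theorem 3.8, these are approximate SAA solutions w.p. 1. Thus (b) fails. ∎

### 3.3 Risk constraints

Let $F^0_Q,\dots,F^n_Q$ have the form (3.1) and satisfy Assumption 3.1 on the same space $U$. For $a\in\mathbb R^n$, define
$$V(Q,a)=\inf\{F_Q^0(u):u\in U,\ F_Q^j(u)\le a_j\text{ for }j=1,\dots,n\}.$$
The counterpart of solvability is closedness of the set of achievable bounds,
$$\mathcal Z(Q)=\{(a_0,\dots,a_n):\text{some }u\in U\text{ satisfies }F_Q^j(u)\le a_j\text{ for }j=0,\dots,n\}.$$

**Corollary 3.10.** *Let $\mathcal Z(Q)$ be closed for each $Q\in\mathcal M$, and let $a\in\mathbb R^n$. Then, w.p. 1,*
$$V(P,a)\le\liminf_NV(P_N,a)\le\limsup_NV(P_N,a)\le\lim_{t\downarrow0}V(P,a-t\mathbf 1).$$

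By monotonicity, the outer terms agree at all but countably many points of each line parallel to $\mathbf 1=(1,\dots,1)$.

*Proof.* By Lemma 3.3, a point that is feasible for $(P,a-t\mathbf 1)$ is eventually feasible for $(P_N,a)$, and its objective values converge. This proves the last inequality.

For the first, let $a_0<V(P,a)$ and $C=\max_{0\le j\le n}|a_j|$. After stacking the integrands and regularizers, the function
$$G_Q(u)=C+\max_{0\le j\le n}\big(F_Q^j(u)-a_j\big)$$
has the form (3.1) and satisfies Assumption 3.1. For $Q\in\mathcal M$, its infimum is attained when finite, because $\mathcal Z(Q)$ is closed. Since $(a_0,a)\notin\mathcal Z(P)$, we have $\inf G_P>C$. By Theorem 3.8, w.p. 1 we have $\inf G_{P_N}>C$ for large $N$, and then $V(P_N,a)\ge a_0$. Let $a_0\uparrow V(P,a)$ along a sequence. ∎

## 4 Examples

In this section, $d=1$ and $H$ is a separable Hilbert space. We take $\psi=\psi_0+(\alpha/2)\|\cdot\|^2$, where $\alpha>0$ and $\psi_0:H\to[0,\infty]$ is proper, convex and lower semicontinuous. The feasible set $U$ is the domain of $\psi_0$, and $\mathscr S$ is the set of minimizers of $F_P$.

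**Lemma 4.1.** *Let Assumption 3.1 hold. Suppose that, for all $Q$ in some set $\mathcal N(\mathcal A_0,\eta)$ and all $u_n,u\in U$ with $u_n\rightharpoonup u$,*
$$\rho(Q^u)\le\liminf_n\big(\rho(Q^{u_n})+(\alpha/4)\|u_n-u\|^2\big).\tag{4.1}$$
*Then $\mathscr S\neq\emptyset$. Moreover, w.p. 1, $\vartheta(P_N)\to\vartheta(P)$ and $\operatorname{dist}(u_N,\mathscr S)\to0$ for all approximate SAA solutions.*

*Proof.* Let $Q\in\mathcal N(\mathcal A_0,\eta)$ have finite optimal value. A minimizing sequence is bounded, so a subsequence converges weakly to some $u\in U$. Along it, $\|u_n\|^2=\|u\|^2+\|u_n-u\|^2+o(1)$. Thus (4.1) gives
$$F_Q(u)\le\liminf_n\big(F_Q(u_n)-(\alpha/4)\|u_n-u\|^2\big).$$
Hence $u$ is a solution, and the subsequence converges strongly. For $Q=P$, this proves $\mathscr S\ne\emptyset$ and condition (a) of Theorem 3.9 with $\varphi=\operatorname{dist}(\cdot,\mathscr S)^2$.

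As in [3], the function $\|u\|^2-\varphi(u)=\sup_{v\in\mathscr S}(2(u,v)-\|v\|^2)$ is convex and continuous. For $0<t<\alpha/4$, the same argument therefore applies to $F_Q-t\varphi$, with $\alpha/4-t$ in the last display. Theorems 3.8 and 3.9 complete the proof. ∎

### 4.1 Problems with a compact operator

In [11], one has $\nabla_uf(u,\xi)=KM(u,\xi)$ with a compact operator $K$. Moreover, $\|M(u,\xi)\|\le\zeta(\xi)$ for all feasible $u$ in a closed ball, with $\zeta$ integrable. Outside this ball, the Tikhonov term alone exceeds $\vartheta(P)$ by a fixed amount, so we may add the indicator function of the ball to $\psi_0$. Then
$$|f(u,\xi)-f(v,\xi)|\le\zeta(\xi)\|K^*(u-v)\|\qquad\text{for }u,v\in U .$$
Since $f(u_0,\cdot)$ is integrable for some $u_0\in U$, every $f(u,\cdot)$ is integrable. Also, $f(\cdot,\xi)$ is weakly sequentially continuous, so Fatou's lemma and (D5) give (4.1). Lemma 4.1 recovers the consistency theorem of [11], now for every sampling scheme.

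### 4.2 Distributed control of a semilinear wave equation

Let $D$ be a bounded domain of any dimension, $H=L^2((0,T)\times D)$ and $X=H_0^1(D)\times L^2(D)$. Let $P$ be an atomless measure on a compact interval $\Xi\subset(0,\infty)$, and let $q:\mathbb R\to\mathbb R$ be Lipschitz continuous. The state solves
$$y_{tt}-\xi^2\Delta_xy+q(y)=u\ \text{ in }(0,T)\times D,\qquad y|_{\partial D}=0,\qquad y(0)=y_t(0)=0 .$$
By standard energy estimates, the terminal state $S(u,\xi)=(y(T),y_t(T))\in X$ is Carathéodory and bounded on bounded sets.

Let $f(u,\xi)=J(S(u,\xi))$. We assume that $J:X\to[0,\infty)$ is continuous and bounded on bounded sets, and that $J+\beta\|\cdot\|_X^2$ is convex for some $\beta>0$. An example is $J(Y)=(\|Y\|_X^2-e)^2$, which prescribes an energy level $e>0$.

For this example with $q=0$, $\psi_0=0$ and large $e$, the function $f(\cdot,\xi)+\psi$ is not weakly lower semicontinuous. Indeed, resonant excitation of high modes gives controls $u_n\rightharpoonup0$ with $f(u_n,\xi)=0$ and $\|u_n\|^2=O(e)$, whereas $f(0,\xi)=e^2$. So the compactness arguments of [11, 12, 14] do not apply.

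**Proposition 4.2.** *The conclusions of Lemma 4.1 hold for this problem, for every $\alpha>0$ and every $\rho$ satisfying Assumption 3.1(c).*

The proof uses the separation of different wave speeds at high frequencies, which also underlies averaged control [10].

*Proof.* Let $W_\xi w\in X$ be the terminal state for $q=0$ and right-hand side $w$. Let $\omega_k^2\to\infty$ be the Dirichlet eigenvalues of $D$, and let $w^k\in L^2(0,T)$ be the coefficients of $w$ in an orthonormal eigenbasis. Duhamel's formula gives
$$\|W_\xi w\|_X^2\le C_0\sum_k\Big|\int_0^Te^{i\xi\omega_ks}w^k(s)\,ds\Big|^2,\qquad C_0=\max\{1,(\min\Xi)^{-2}\}.$$

Choose $a>0$ with $L\beta C_0T\sqrt a\le\alpha/4$. Let $\mathcal A_0$ have cells of probability at most $a/2$, and let $Q\in\mathcal N(\mathcal A_0,a/2)$. Then all atoms of $Q$ have mass at most $a$. The $Q$-integral of the $k$th summand is a quadratic form in $w^k$ with squared Hilbert–Schmidt norm
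$$\iint\Big|\int_0^Te^{i(\xi-\xi')\omega_ks}\,ds\Big|^2dQ(\xi)\,dQ(\xi').$$
As $k\to\infty$, this tends to $T^2\sum_xQ(\{x\})^2\le T^2a$. Now let $w_n=u_n-u\rightharpoonup0$. The integral of each fixed summand tends to zero. Hence
$$\int\|W_\xi w_n\|_X^2\,dQ(\xi)\le C_0T\sqrt a\,\|w_n\|^2+o(1).\tag{4.2}$$

Fix $\xi$. The energy bound, Rellich's theorem and uniqueness show that the states $y_n$ converge to $y$ in $H$. Thus $q(y_n)\to q(y)$ in $H$, and
$$S(u_n,\xi)-S(u,\xi)=W_\xi w_n+o(1)\rightharpoonup0 .$$
The function $J+\beta\|\cdot-S(u,\xi)\|_X^2$ is convex and continuous, hence weakly lower semicontinuous. It follows that
$$\big(f(u,\xi)-f(u_n,\xi)\big)_+\le\beta\|W_\xi w_n\|_X^2+o(1),$$
with a remainder that is bounded uniformly in $n$ and $\xi$. Integrating and using (D3) and (4.2), we obtain (4.1). ∎

### 4.3 Initial control of a sine-Gordon equation

Let $H=L^2(\mathbb R/2\pi\mathbb Z)$ with normalized measure, and let $\bar v$ denote the mean of $v\in H$. Let $\xi$ be uniformly distributed on $\Xi=[\pi,2\pi]$. The state solves
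$$y_{tt}-\xi^2y_{xx}=1-\cos y,\qquad y(0)=u,\qquad y_t(0)=0 .$$
Thus $y+\pi/2$ solves the sine-Gordon equation with constant forcing. Put $[C_\xi(t)v](x)=\frac12(v(x+\xi t)+v(x-\xi t))$. We use the unique mild solution in $C([0,1];H)$, given by
$$y(t)=C_\xi(t)u+\int_0^t\!\!\int_0^{t-s}C_\xi(\tau)\big[1-\cos y(s)\big]\,d\tau\,ds.\tag{4.3}$$
With $r=1/100$, consider the risk-neutral tracking problem
$$\min_{u\in U}\ \tfrac12\,\mathbb E\|y(1)-1\|^2+\tfrac1{16}\|u\|^2,\qquad U=\{u\in H:|u|\le r,\ \bar u=0\}.\tag{4.4}$$

**Theorem 4.3.** *Problem (4.4) has the unique solution $u=0$, and $F_P(u)\ge\vartheta(P)+\|u\|^2/8$ on $U$. For empirical measures of independent samples, the following hold w.p. 1 for every $N$.*

(a) $\vartheta(P_N)\le\vartheta(P)-r^2/64$.

(b) *Each $u\in U$ with $F_{P_N}(u)\le\vartheta(P_N)+r^2/128$ satisfies $\|u\|\ge r/4$.*

*Proof.* The operators $C_\xi(t)$ preserve means and are contractions in $L^2$ and $L^\infty$. Since $|1-\cos y|\le|y|$, Picard iteration in (4.3) gives $\|y(t)\|_{L^p}\le\cosh(t)\|u\|_{L^p}\le2\|u\|_{L^p}$ for $p\in\{2,\infty\}$. In particular, $|y|\le2r$, so
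$$0\le1-\cos y\le r|y|\quad\text{and}\quad|1-\cos y-y^2/2|\le r^2y^2/6 .$$
Using (4.3) again, we get $\|y(t)-C_\xi(t)u\|\le r\|u\|$, and hence
$$\big|\,\|y(t)\|^2-\|C_\xi(t)u\|^2\big|\le3r\|u\|^2 .$$
Taking means in (4.3) gives
$$\tfrac12\|y(1)-1\|^2=\tfrac12+\tfrac12\|y(1)\|^2-\int_0^1(1-s)\,\overline{1-\cos y(s)}\,ds .$$
In terms of Fourier coefficients, $\|C_\xi(t)u\|^2=\sum_{k\ne0}\cos^2(k\xi t)|\hat u_k|^2$. Also,
$$\int_0^1(1-s)\cos^2(\omega s)\,ds=\frac14+\frac{\sin^2\omega}{4\omega^2}.$$
Combining these facts, the total cost $G(u,\xi)=\frac12\|y(1)-1\|^2+\frac1{16}\|u\|^2$ satisfies
$$\Big|G(u,\xi)-\frac12-\frac12\sum_{k\neq0}h(k\xi)|\hat u_k|^2\Big|\le3r\|u\|^2\le\frac{\|u\|^2}{32},\qquad h(\omega)=\cos^2\omega-\frac18-\frac{\sin^2\omega}{4\omega^2}.\tag{4.5}$$

For $|\omega|\ge\pi$, we have $h(\omega)\ge\cos^2\omega-5/32$. Moreover, $\mathbb E\cos^2(k\xi)=1/2$ for $k\ne0$. Therefore
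$$F_P(u)\ge\tfrac12+\tfrac18\|u\|^2\quad\text{and}\quad G(u,\xi)\ge\tfrac12-\tfrac18\|u\|^2.\tag{4.6}$$
Since $F_P(0)=1/2$, the first assertion follows.

Let $\xi^1,\xi^2,\dots$ be the samples. W.p. 1, the numbers $1,\xi^1/\pi,\xi^2/\pi,\dots$ are rationally independent. By Kronecker's theorem, for each $N$ there are integers $k\geq1$ that make $\max_{i\le N}\cos^2(k\xi^i)$ arbitrarily small. The control $u(x)=r\cos(kx)$ is feasible, with $\|u\|^2=r^2/2$. Thus (4.5) gives
$$\vartheta(P_N)\le\tfrac12+\big(-\tfrac1{16}+\tfrac1{32}\big)\tfrac{r^2}2=\tfrac12-\tfrac{r^2}{64}.$$
This is (a). Assertion (b) follows from (a) and the second inequality in (4.6). ∎

Through the nonlinearity, an oscillating control moves the mean of the state toward the target. Under $P$, the oscillation remaining at time one costs more than this gain. The SAA avoids that cost by choosing a frequency at which every sampled oscillation nearly vanishes at time one. Assumption 3.1 holds here, so Theorem 3.8 shows that (4.4) has no solution for some $Q\in\mathcal M$.

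## 5 Discussion

Under Assumption 3.1, SAA optimal values can be inconsistent only if the problem has no solution for some nearby distribution. Consistency can therefore be proved by studying one deterministic problem at a time. Section 4.2 uses this for a problem in which compactness appears only after averaging over the random input. Section 4.3 shows that uniqueness and quadratic growth at the true distribution do not suffice.

Our approach has three limitations. First, the proof of Theorem 3.4 is not constructive, so it gives no sample size estimates of the kind obtained in [13]. Second, it concerns global minimization and does not cover SAA critical points. Third, Assumption 3.1 requires a continuous integrand and a Lipschitz risk functional. It does not include all lower semicontinuous integrands of [2] or all risk measures of [12].

## Appendix A. Sharpness of the hypotheses

**Finitely many scenarios do not suffice.** The existence hypothesis of [11] concerns only $P$ and its empirical measures. It cannot replace Assumption 3.2.

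Take $\xi$ and $C_\xi$ from Section 4.3, and let $U$ be the subspace of mean-zero functions. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[6/5,\infty)$. Consider the risk-neutral problem with
$$f(u,\xi)=1-\chi\big(\|C_\xi(1)u\|^2\big)\,\chi\big(\tfrac56\|u\|^2\big),\qquad\psi(u)=\tfrac12\|u\|^2 .$$
We have $\chi(s)<s$ for $s>0$, and $\mathbb E\|C_\xi(1)u\|^2=\|u\|^2/2$. Hence zero is the unique true solution, and $\vartheta(P)=1$.

For every $Q$, we have $F_Q(u)\ge p(\|u\|^2)$, where $p(s)=1-\chi(5s/6)+s/2$. Since $p(36/25)=18/25<1$, the function $p$ attains its minimum at some $s_0>6/5$. Let $Q$ have finite support. Dirichlet's simultaneous approximation theorem gives $k\ge1$ with $s_0\cos^2(k\xi)\ge6/5$ on this support. A multiple of $\cos(kx)$ with squared norm $s_0$ then attains the lower bound.

Thus every SAA problem has a solution, and its optimal value is at most $18/25$. With the state $(u,C_\xi(1)u)$ and $K$ the identity, this problem satisfies all assumptions of [11] except compactness of $K$.

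**Continuity and separability cannot be dropped.** Let $P$ be Lebesgue measure on $[0,1]$, and let $U=[0,1]^{\mathbb N}$. Put $f(u,\xi)=0$ if $\xi$ is a coordinate of $u$, and $f(u,\xi)=1$ otherwise. Here and below, $\rho$ is the expectation and $\psi=0$. For each $Q$, a sequence containing all its atoms is a solution. Yet $\vartheta(P)=1$, while all empirical optimal values are zero. With the product metric, $f$ is Borel and only continuity fails. With the discrete metric, only separability fails.

**Infinite costs must be excluded.** Let $U=\{0,1,2,\dots\}$, and let $P$ have unbounded support in $\mathbb N$. Put $f(0,\cdot)=1$. For $u\ge1$, put $f(u,\xi)=0$ if $\xi\le u$, and $f(u,\xi)=\infty$ otherwise. Every $Q$ admits a solution. Again $\vartheta(P)=1$, while all empirical optimal values are zero.
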